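# THE COST OF SPLITTING FOR BUFFER OVERFLOW IN JACKSON NETWORKS

Claude

*Autonomous unpublished manuscript*

We determine the budget that splitting needs to estimate the probability that one buffer of a stable Jackson network reaches level $n$ before the network empties. The splitting factors along the buffer are arbitrary. For splitting with Russian roulette we treat every network, and each other queue may carry a fixed splitting factor smaller than its inverse load. For splitting at first entrances we treat the networks in which no customer visits the buffer twice. An explicit index $\alpha$ decides the answer. Up to constants and explicit powers of $\ln n$, the optimal budget is $n^2$ if $\alpha\ge2$ and $n^{\alpha/(\alpha-1)}$ if $1<\alpha<2$. Its logarithm has order $\sqrt n$ if $\alpha=1$ and order $n$ if $\alpha<1$. When $1<\alpha<2$, all these schemes have an exponentially large work-normalized second moment. The usual efficiency criterion then rejects an algorithm that gives confidence intervals at polynomial cost.

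## 1. INTRODUCTION

Splitting estimates a small probability by copying the trajectories that move toward the rare event. Lagnoux [11] studied it in a model where the passages between levels are independent Bernoulli trials, and reached two conclusions. The best algorithm is a critical branching process, with a cost quadratic in the number of levels. Its accuracy is better read from the Laplace transform of the estimator than from the variance.

In a queuing network the level does not determine the state, and the Bernoulli model no longer applies. Multitype versions are analyzed in [7, 12] under structural assumptions on the entrance states. Glasserman, Heidelberger, Shahabuddin, and Zajic [6] gave necessary conditions for asymptotic efficiency and showed that they can fail for two queues in tandem. Dean and Dupuis [5] obtained a subexponential cost from importance functions that are subsolutions. Blanchet, Leder, and Shi [3] proved a polynomial bound in Jackson networks for one such function, built from the loads of all the stations. These works judge an algorithm by its second moment. They leave open how much simulation an imperfect importance function, such as the buffer content itself, actually requires. We answer this question.

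The network has single-server stations $0,\dots,d$ with loads $\rho_j\in(0,1)$. Its state is $X_t=(\ell_t,Y_t)$, where the *level* $\ell_t$ is the content of station $0$ and $Y_t\in\mathbb N^d$. Starting from the empty state $o$, let $P$ be the probability of reaching level $n$ before returning to $o$.

A *scheme* starts $N$ particles at $o$ and attaches an importance $r_t$ to each trajectory. After each step, a particle is replaced by $r_{t+1}/r_t$ copies, this ratio being rounded at random to a neighboring integer without changing its mean. A particle that returns to $o$ is removed. One that reaches level $n$ at time $t+1$ is stopped, without copying, and scores $1/(Nr_t)$. The estimator $\hat P$ is the total score. We consider two families.

- *Roulette schemes* (see, e.g., [13]): $r_t=f(\ell_t)\prod_{j\ge1}w_j^{Y_t(j)}$, with fixed $1\le w_j<1/\rho_j$. The cost $C$ is the mean number of simulated steps. The choice $w_j=1$ uses the buffer content alone.
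- *Entrance schemes*: $r_t=f(M_t)$, where $M_t=\max_{s\le t}\ell_s$. This is the algorithm of [11], with $R_m=f(m)/f(m-1)$. The cost $C$ is the mean number of trials, a trial being an attempt to go from a level $m$ to $m+1$. For this family we put $w_j=1$.

The function $f>0$, with $f(0)=1$, is arbitrary and may depend on $n$. The *critical* scheme is $f(m)=\rho_0^{-m}$.

Let $q_j$ be the probability that a customer now at station $j$ is ever at station $0$, so that $q_0=1$. Put

$$z_j=1+q_j\Big(\frac1{\rho_0}-1\Big),\qquad \sigma_j=\rho_jz_j,\qquad \alpha=\min_{1\le j\le d}\alpha_j,\qquad \alpha_j=\frac{\ln(1/(\rho_jw_j))}{\ln(z_j/w_j)},\tag{1}$$

with $\alpha_j=\infty$ if $z_j\le w_j$. Let $k$ be the number of stations attaining the minimum. For $\alpha>1$, define

$$\nu(t)=\begin{cases}t,&\alpha>2,\\ t(\ln t)^k,&\alpha=2,\\ \big(t(\ln t)^{k-1}\big)^{1/(\alpha-1)},&1<\alpha<2.\end{cases}\tag{2}$$

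Throughout, the positive constants $c,c_1,c_2,K$, and those implied by $\asymp$, depend only on the network and on $w$. The lower bounds use the following assumption.

**(A)** Either we use roulette schemes, or we use entrance schemes and no customer can visit station $0$ twice.

**THEOREM 1.1:** *Assume* (A) *and let $n\to\infty$. Under the condition in the middle column below, $\hat P/P\to0$ in probability, whatever $N$ and $f$. Under the condition in the last column, the critical scheme satisfies $\hat P/P\to1$ in probability.*

| Index | Every scheme fails if | The critical scheme succeeds if |
|---|---|---|
| $\alpha>1$ | $C/(n\nu(n))\to0$ | $C/(n\nu(n))\to\infty$ |
| $\alpha=1$ | $(\ln C)/\sqrt n\to0$ | $(\ln C)/\sqrt n\to\infty$ |
| $\alpha<1$ | $C\le e^{c_1n}$ | $C\ge e^{c_2n}$ |

The second moment misses part of the polynomial regime.

**THEOREM 1.2:** *Assume* (A) *and $1<\alpha<2$. For all large $n$, every scheme satisfies $C\,\mathbb E(\hat P^2)/P^2\ge e^{cn}$.*

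Confidence intervals nevertheless exist in the whole of that regime. For $\alpha>1$, let $\bar\pi(y)=\prod_{j\ge1}(1-\sigma_j)\sigma_j^{y_j}$ and

$$V(y)=\prod_{j\ge1}(z_j/w_j)^{y_j},\qquad \psi(s)=\sum_y\bar\pi(y)\min(sV(y),1).$$

**THEOREM 1.3:** *Let $\alpha>1$, $n\ge2$ and $0<\varepsilon<1$. The critical scheme of either family has cost $C\asymp nN$ and satisfies*

$$\mathbb P(|\hat P-P|\ge\varepsilon P)\le K\,\frac n\varepsilon\,\psi\Big(\frac1{\varepsilon N}\Big),\tag{3}$$

$$\mathbb P(\hat P\le(1-\varepsilon)P)\le\exp\Big(-\frac{c\,\varepsilon N}{\nu(n/\varepsilon)}\Big).\tag{4}$$

*When all $w_j=1$, (3) also holds for fixed-effort splitting with $N$ trials per level, which needs no knowledge of the loads.*

For $1<\alpha<2$ and $k=1$, the right side of (3) is at most $Kn\varepsilon^{-\alpha}N^{1-\alpha}$.

*Example 1.1:* Customers arrive at rate $1$ at a server of rate $\mu$, and then join the monitored server, of rate $4$. We split on the buffer content alone, so $\alpha=\ln\mu/\ln4$. The optimal cost has the following order.

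| $\mu>16$ | $\mu=16$ | $4<\mu<16$ | $\mu=4$ | $1<\mu<4$ |
|---|---|---|---|---|
| $n^2$ | $n^2\ln n$ | $n^{\ln\mu/\ln(\mu/4)}$ | $e^{\Theta(\sqrt n)}$ | $e^{\Theta(n)}$ |

For $\mu=8$, a budget of order $n^3$ suffices, although a bounded relative variance needs an exponential one. In equilibrium the monitored buffer is the same $M/M/1$ queue in all five cases.

*Remark 1.1:* The sign of $\alpha-1$ is that of $1-\max_{j\ge1}\sigma_j$, so it does not depend on $w$. The cost is quadratic exactly when $w_j>\rho_jz_j^2$ for all $j\ge1$. This says how accurate the factors $w_j$ have to be. The importance function of [3] lies outside our two families.

The exponent has a simple explanation. Along a successful trajectory, station $j$ behaves like a queue with load $\sigma_j$, and so reaches about $\ln n/\ln(1/\sigma_j)$. A particle in such a state carries a share $n^{1/(\alpha_j-1)}/N$ of the estimate, and this share must be small.

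Several ideas come from elsewhere. Chatterjee and Diaconis [4] showed that the variance can greatly overstate the sample size needed in importance sampling. Golowich et al. [8] give sufficient tail conditions for the sampling accuracy of particle filters. Our failure criterion follows the approach of Lyons, Pemantle, and Peres [15] to the Kesten–Stigum theorem. The exponent $1/(\alpha-1)$ is that of Slack's critical processes with infinite variance [17], and a similar intermediate regime occurs for semipushed fronts [18]. Time reversal was applied to overflow paths in [1, 2], and the harmonic function used below appears in McDonald [16].

Section 2 collects the properties of the model. Section 3 treats the variance and Section 4 the confidence intervals. Section 5 completes the proof of Theorem 1.1, and Section 6 discusses its limits.

## 2. THE SPLITTING MODEL IN A JACKSON NETWORK

### 2.1. The Network

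Customers arrive at station $j$ at rate $\lambda_j$ and are served at rate $\mu_j$. They then move to $i$ with probability $p_{ji}$, or leave with probability $p_{j\partial}$. Every customer eventually leaves. The throughputs $\theta_j=\lambda_j+\sum_i\theta_ip_{ij}$ are positive, and $\rho_j=\theta_j/\mu_j$.

We choose the time unit so that $\sum_j(\lambda_j+\mu_j)\le1/2$, and we use the uniformized chain, with kernel $Q$. A step is an arrival at $j$ with probability $\lambda_j$, a service event at $j$ with probability $\mu_j$ (without effect if $j$ is empty), and otherwise nothing.

Let $\tau_o$ be the first $t\ge1$ with $X_t=o$, and let $\tau$ be the minimum of $\tau_o$ and the hitting time of level $n$. Let $b_m$ be the probability of reaching level $m$ before $\tau_o$, so that $b_0=1$ and $b_n=P$. For $x=(\ell,y)$ we write $|x|$ for the number of customers, and $\rho^y=\prod_{j\ge1}\rho_j^{y_j}$; similarly for $z^y$, $w^y$ and $\sigma^y$.

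The stationary law is $\pi(x)=\pi(o)\rho_0^\ell\rho^y$ (see [10]). The cycle formula gives

$$g(x):=\sum_{t\ge0}\mathbb P(X_t=x,\ t<\tau)\le\rho_0^\ell\rho^y.\tag{5}$$

The next lemma is known in substance [2, 14]. We include a short proof.

**LEMMA 2.1:** *There is $\gamma>0$ such that, in $L^2(\pi)$, the restriction of $Q$ to centered functions and the kernel $Q_o$ killed at $o$ both have norm at most $e^{-\gamma}$. Moreover, $b_m\asymp\rho_0^m$.*

**PROOF:** The Poincaré inequality for a product of geometric laws reads
$$\operatorname{var}_\pi h\le K\sum_{x,j}\pi(x)\big(h(x+e_j)-h(x)\big)^2.$$
The chain can go from $x$ to $x+e_j$ by routing one new customer to $j$. This takes at most $d+1$ transitions, each of probability at least $c$, through states of mass comparable to $\pi(x)$. Each transition is used by a bounded number of pairs $(x,j)$. Hence
$$\mathcal E(h):=\langle h,(I-Q)h\rangle=\tfrac12\sum_{x,x'}\pi(x)Q(x,x')\big(h(x')-h(x)\big)^2\ge c\operatorname{var}_\pi h .$$
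Since $2Q-I$ is a contraction, $\|Qh\|^2\le\|h\|^2-\mathcal E(h)$. If $h(o)=0$, then $\operatorname{var}_\pi h\ge\pi(o)\|h\|^2$. Both norm bounds follow.

Now let $h(x)$ be the probability of hitting $\{\ell\ge m\}$ before $o$, with $h(o)=0$. Then
$$\pi(o)b_m=\mathcal E(1-h)\ge c\operatorname{var}_\pi h\ge c\,\pi(o)\rho_0^m.$$
The upper bound on $b_m$ follows from the cycle formula. ■

In particular, for $x\ne o$,

$$\mathbb P_x(\tau_o>t)\le\pi(x)^{-1/2}e^{-\gamma t},\qquad \mathbb E_x\tau_o\le K|x|.\tag{6}$$

**LEMMA 2.2:** *Let $H(x)=\rho_0^{-\ell}z^y$. Then $QH=H$ on $\{\ell\ge1\}$. From any $x$ with $\ell\le n$, the probability of reaching level $n$ without visiting level $0$ at a positive time is at most $K\rho_0^nH(x)$.*

**PROOF:** Let $q=\sum_ip_{0i}q_i<1$ be the probability of returning to station $0$. By (1),

$$\frac{p_{j\partial}+\sum_ip_{ji}z_i}{z_j}=\begin{cases}1,&j\ge1,\\ 1-(1-\rho_0)(1-q),&j=0.\end{cases}\tag{7}$$

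Since $\sum_j\lambda_jq_j=\theta_0(1-q)$, arrivals contribute $\sum_j\lambda_j(z_j-1)=\mu_0(1-\rho_0)(1-q)$ to $QH/H-1$. When $\ell\ge1$, services at station $0$ cancel this term, and the other services contribute nothing.

The second claim follows by optional stopping, because $H\ge\rho_0^{-n}$ at level $n$ and $QH\le KH$ everywhere. ■

### 2.2. The Particles

Put $W=\hat P/P$, and let $\mathbb P^*$ be the law of $(X_0,\dots,X_\tau)$ given that level $n$ is reached. Call $1/(Nr_t)$ the *weight* of a particle. Induction on $t$ gives, for every nonnegative path functional $\Phi$,

$$\mathbb E\sum_{\text{alive at }t}\text{weight}\cdot\Phi=\mathbb E(\Phi;\,t<\tau),\qquad \mathbb E\sum_{\text{successful}}\frac{\text{score}}P\,\Phi=\mathbb E^*\Phi.\tag{8}$$

In particular $\mathbb EW=1$. The cost is $N\sum_xg(x)f(\ell)w^y$ for a roulette scheme, and $N\sum_{m<n}f(m)b_m$ for an entrance scheme. By (5), Lemma 2.1 and $\sum_yg(m,y)\ge b_m$, in both cases

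$$C\asymp\sum_{m<n}a_m,\qquad a_m:=Nf(m)\rho_0^m.\tag{9}$$

Thus the critical scheme has $C\asymp nN$. By (5) and (6), an entrance scheme uses on average between $C$ and $KnC$ steps.

Let $U=\{j\ge1:q_j>0\}$ be the set of upstream stations. Note that $z_j=1$ for the other $j\ge1$.

**LEMMA 2.3:** *Suppose that no customer can visit station $0$ twice. For $\ell\le m<n$ and $y\in\mathbb N^U$, let $g(\ell,m,y)$ be the mean number of $t<\tau$ with $\ell_t=\ell$, $M_t=m$ and $Y_t|_U=y$. Then*

$$g(\ell,m,y)\le K\rho_0^m\rho^y\big[1+(n+|y|)\rho_0^\ell\big].\tag{10}$$

**PROOF:** Consider the stationary chain, and decompose according to its last visit to $o$. This shows that $\pi(o)g(\ell,m,y)$ is at most the probability that $\ell_t=\ell$, $Y_t|_U=y$, and level $m$ has been visited since that last visit.

The stations in $U$ form an autonomous network. By Burke's theorem [10], which follows by reversing that network, $(\ell_s)_{s\le t}$ is the reversible $M/M/1$ chain with parameters $\theta_0,\mu_0$, and it is independent of $Y_t|_U$.

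Read backward from $\ell$, this chain reaches $m$ before $0$ with probability at most $\rho_0^{m-\ell}$. Each of its excursions from $0$ reaches $m$ with probability at most $\rho_0^{m-1}$. The last visit to $o$ is more than $T$ steps back with probability at most $e^{-\gamma T}$. Therefore
$$g(\ell,m,y)\le K\rho^y\rho_0^\ell\big(\rho_0^{m-\ell}+T\rho_0^{m-1}\big)+Ke^{-\gamma T}.$$
Take $T$ equal to a large multiple of $n+|y|$. ■

For $j\in U$, let $E_{j,L}$ be the event that some live particle ever has $y_j\ge L$. Bound its probability by the mean number of such particles, using (5) for roulette schemes and (10) for entrance schemes. Under (A), this and (9) give

$$\mathbb P(E_{j,L})\le KC\,(n+L)\,(\rho_jw_j)^L.\tag{11}$$

### 2.3. The Successful Trajectory Read Backward

The time reversal of $Q$ is the Jackson network with the same service rates, arrival rates $\theta_jp_{j\partial}$, and routing $\tilde p_{ij}=\theta_jp_{ji}/\theta_i$ (see [10]). Let $\tilde X=(\tilde\ell,\tilde Y)$ be this chain, started from $\pi(\cdot\mid\ell=n)$. For every successful path $\omega$,

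$$\mathbb P^*(\omega)=\frac{\pi(\ell=n)}{\pi(o)P}\ \mathbb P(\tilde X\text{ begins by following }\omega\text{ backward}).\tag{12}$$

The prefactor is $\asymp1$, and the events on the right are disjoint. So an event for the reversed successful path has $\mathbb P^*$-probability at most $K$ times its probability for $\tilde X$ stopped at $o$.

Let $\bar Y$ start from $\tilde Y_0$ and use the same events and routing choices as $\tilde X$, except that station $0$ is treated as never empty. By induction,

$$\tilde Y_t\le\bar Y_t\ \text{ for all }t,\qquad \tilde Y_t=\bar Y_t\ \text{ for }t\le n.\tag{13}$$

The process $\bar Y$ is a Jackson network on $\{1,\dots,d\}$, possibly unstable, with arrival rates $\theta_jp_{j\partial}+\mu_0\tilde p_{0j}$. By (7), its traffic equations are solved by $\theta_jz_j$. Its loads are therefore the $\sigma_j$.

If $\alpha>1$, its stationary law is $\bar\pi$ and Lemma 2.1 applies to it. Moreover, the law of $\bar Y_0$ is then at most $K\bar\pi$, since $\rho_j\le\sigma_j$.

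**LEMMA 2.4:** *For $0<s\le1/2$, the function $\psi(s)$ has order $s$ if $\alpha>2$, order $s(\ln(1/s))^k$ if $\alpha=2$, and order $s^{\alpha-1}(\ln(1/s))^{k-1}$ if $1<\alpha<2$.*

**PROOF:** Suppose $z_j>w_j$. Under $\bar\pi$, the variable $y_j\ln(z_j/w_j)$ can be coupled, within a bounded distance, to an exponential variable of rate $\ln(1/\sigma_j)/\ln(z_j/w_j)=\alpha_j-1$. The remaining factors of $V$ are at most $1$, and equal $1$ with positive probability.

Hence $\bar\pi(V>t)\asymp t^{1-\alpha}(\ln t)^{k-1}$ for $t\ge2$ if $\alpha<\infty$, while $V\le1$ if $\alpha=\infty$. Now use $\psi(s)=s\int_0^{1/s}\bar\pi(V>t)\,dt$. ■

Consequently $t\psi(\delta/\nu(t))\to0$ as $\delta\to0$, uniformly in $t\ge2$. Also, $n\psi(1/a)\to\infty$ when $n\to\infty$ and $a/\nu(n)\to0$.

## 3. STUDY OF THE VARIANCE

**PROOF OF THEOREM 1.2:** Choose $j$ with $\alpha_j=\alpha$. Then $j\in U$, and $\alpha_j<2$ means that $\sigma_j^2>\rho_jw_j$. Put $T=\lfloor n/2\rfloor$, $L=\lfloor\delta n\rfloor$ and
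$$p^*=\mathbb P^*\Big(\max_{t<\tau}Y_t(j)\ge L\Big).$$

Lemma 2.1 for $\bar Y$, with (13), gives $\mathbb P(\tilde Y_T(j)\ge L)\ge\sigma_j^L-Ke^{-cn}$. The probability that $\tilde X$ visits level $n$ at some time $t\ge T$ before hitting $o$ is at most
$$\sum_{t\ge T}\frac{\langle\mathbf 1_{\ell=n},Q_o^t\mathbf 1_{\ell=n}\rangle}{\pi(\ell=n)}\le Ke^{-cn}.$$
Fix $\delta$ small and let $n$ be large. With probability at least $\sigma_j^L/2$, we have $\tilde Y_T(j)\ge L$, and the last visit to level $n$ before hitting $o$ occurs at a time $s<T$.

On this event, the path from time $s$ to $o$ is the reversal of a successful path counted in $p^*$. The law of $\tilde X_s$ is at most $\pi/\pi(\ell=n)$. By (12), each value of $s$ therefore contributes at most $Kp^*$. Thus $p^*\ge c\,\sigma_j^L/n$.

By (8), $\mathbb E(W;E_{j,L})\ge p^*$. The Cauchy–Schwarz inequality and (11) now give
$$C\,\mathbb EW^2\ge\frac{C\,(p^*)^2}{\mathbb P(E_{j,L})}\ge\frac c{n^3}\Big(\frac{\sigma_j^2}{\rho_jw_j}\Big)^L .$$
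The right side grows exponentially in $n$. ■

## 4. LAPLACE TRANSFORM AND CONFIDENCE INTERVALS

### 4.1. Bounds on the Probability of Success

Let $u(x)$ be the probability of reaching level $n$ before $o$, with $u(o)=0$. Put $h=H\mathbf 1_{\ell=0}$. We decompose according to the last visit to level $0$, if there is one. For $x\neq o$, Lemma 2.2 gives

$$u(x)\le K\rho_0^n\Big[H(x)+\sum_{t\ge0}\mathbb E_x\big(h(X_t);\,t<\tau_o\big)\Big].\tag{14}$$

**PROPOSITION 4.1:** *If $\alpha>1$, then $u(x)\le K\rho_0^n\,\bar u(x)$, where $\bar u(x)=H(x)+|x|$.*

**PROOF:** Call the initial customers *old* and the later ones *new*. Let each service event take a new customer when one is present. This does not change the law of $X=X^{\rm new}+X^{\rm old}$.

The process $X^{\rm new}$ is a copy of the chain started at $o$, so its law at every time is at most $\pi/\pi(o)$. Since $\sigma_j<1$ for all $j\ge1$, we have $h\in L^p(\pi)$ for some $p>1$. Hence $\|h(X_t^{\rm new})\|_p\le K$. With $J_t=H(X_t^{\rm old})-1\ge0$,
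$$h(X_t)\le h(X_t^{\rm new})+h(X_t^{\rm new})J_t .$$
By Hölder's inequality and (6), the first term contributes at most $K|x|$ to the sum in (14).

For the second term, condition on the $\sigma$-field $\mathcal G$ generated by all arrival and service events and by the routes of the new customers. The routing choices of the old customers remain independent. By (7), serving an old customer at $j\ge1$ preserves the conditional mean of $H(X^{\rm old})$. Serving one at station $0$ multiplies it by a constant smaller than $1$.

Call a *sweep* a block of steps that begins with $X^{\rm new}=o$ and consists of $d+1$ rounds of service events at $0,1,\dots,d$. If $J>0$ when a sweep begins, some old customer can reach station $0$. With conditional probability at least $c$, an old customer is then served there during the sweep. Since $H(X^{\rm old})$ varies by a bounded factor during a sweep, the sweep multiplies the conditional mean of $J$ by at most $1-c$. If $J=0$, it stays $0$. Therefore
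$$\mathbb E(J_t\mid\mathcal G)\le(1-c)^{S_t}H(x),$$
where $S_t$ is the largest number of disjoint sweeps before time $t$.

By (6), the waiting times between sweeps have an exponential moment, so $\mathbb P(S_t<ct)\le Ke^{-ct}$ for a small $c$. Hölder's inequality gives $\mathbb E(h(X_t^{\rm new})J_t)\le Ke^{-ct}H(x)$. Summing over $t$ ends the proof. ■

### 4.2. Confidence Intervals for the Critical Scheme

Give each live particle the *value* $\text{weight}\cdot u(x)/P$. An initial particle has value $1/N$, and a successful one has value $\text{score}/P$. Update the particles one at a time, an update being one step followed by copying. The total value is a nonnegative martingale. It starts at $1$ and equals $W$ after finitely many updates.

In a critical scheme, $r_{t+1}/r_t$ is bounded above and below. By Proposition 4.1 and $P\asymp\rho_0^n$, the increment $\Delta$ caused by a particle at $x=(\ell,y)$ satisfies

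$$|\Delta|\le K\cdot\text{weight}\cdot\bar u(x),\qquad \text{weight}\le K\rho_0^\ell w^{-y}/N.\tag{15}$$

Let $\phi(s)=\min(s^2,s)$ and $\beta>0$. Note that $\rho_0^\ell\bar u(x)\le K\max(z^y,|y|)$ and $\psi(s)\ge c\min(s,1)$. By (8), (15) and (5),

$$\begin{aligned}\mathbb E\sum_{\rm updates}\phi(\beta|\Delta|)&\le K\beta\sum_xg(x)\,\bar u(x)\min\Big(\frac{\beta\rho_0^\ell\bar u(x)}{Nw^y},1\Big)\\&\le K\beta n\Big[\psi\Big(\frac\beta N\Big)+\min\Big(\frac\beta N,1\Big)\sum_y\rho^y|y|^2\Big]\\&\le K\beta n\,\psi(\beta/N).\end{aligned}\tag{16}$$

Suppose that $G\ge0$ satisfies $|G'|\le1$ and $|G''|\le1$ on an interval. Then $G(s+\delta)-G(s)-G'(s)\delta\le2\phi(|\delta|)$ there. By Fatou's lemma, a convergent martingale $Z$ with values in that interval satisfies

$$\mathbb EG(Z_\infty)\le G(Z_0)+2\,\mathbb E\sum_i\phi(|Z_{i+1}-Z_i|).\tag{17}$$

First take $G(s)=\sqrt{1+s^2}-1$ and $Z=(\text{total value}-1)/\varepsilon$. Then (16) with $\beta=1/\varepsilon$ and Markov's inequality give (3).

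Next write $W=W_1+\dots+W_N$, where the $W_i$ are the i.i.d. contributions of the initial particles. Take $G(s)=e^{-s}-1+s$ on $[0,\infty)$, and let $Z$ be $\beta$ times the value of one family. That family accounts for a fraction $1/N$ of the left side of (16). Since $G(\beta/N)\le\phi(\beta/N)$, we get $\mathbb EG(\beta W_1)\le K\beta n\psi(\beta/N)/N$. Thus

$$\mathbb Ee^{-\beta W}=\Big(1-\frac\beta N+\mathbb EG(\beta W_1)\Big)^N\le\exp\big(-\beta+K\beta n\psi(\beta/N)\big).\tag{18}$$

By Lemma 2.4, the choice $\beta=cN/\nu(n/\varepsilon)$ with $c$ small gives $Kn\psi(\beta/N)\le\varepsilon/2$. Then $\mathbb P(W\le1-\varepsilon)\le e^{-\beta\varepsilon/2}$, which is (4).

### 4.3. Fixed Effort

Here $w=1$. Stage $m$ runs $N$ trials toward level $m+1$. Stage $0$ starts from $o$, and later stages draw their starting states independently and uniformly among the successes of the previous stage. Let $\hat b_m$ be the product of the first $m$ success proportions, and let $\hat P=\hat b_n$, which is $0$ if a stage has no success.

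Give the particles of stage $m$ the weight $\hat b_m/N$. Resampling preserves the conditional mean of the weighted empirical measure, so the mean weighted occupation measure is still $g$.

We first show that $u(m,y)\ge c\rho_0^{n-m}$ for all $y$ and $1\le m<n$. By (5),
$$P\le\rho_0^m\sum_y\rho^yu(m,y).$$
By Proposition 4.1, the terms with $|y|$ above a large constant contribute at most $P/2$. So the claim holds at some $y'$ of bounded size. From any $(m,y)$, with probability at least $c$, the chain reaches $(m,y+y')$ or level $n$ without emptying. Finally, $u$ is increasing in the state, as one sees by using the same events and routing choices for two starting points. The claim follows.

Hence the total value at the end of stage $m-1$ is at least $c\,\hat b_m\rho_0^{-m}$. Stop the algorithm at the end of the first stage where this value is at least $2$. Until then, (15) holds.

Reveal the resampling draws one at a time. Each gives an increment $v-\mathbb Ev$, where $v$ is the value of the particle drawn and the mean is conditional on the past. The function $\phi$ is comparable to the convex function $\sqrt{1+s^2}-1$, so $\mathbb E\phi(\beta|v-\mathbb Ev|)\le K\,\mathbb E\phi(\beta v)$. This term obeys the same bound as the first step of that particle.

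Thus (16) holds for the stopped martingale. If $|W-1|\ge\varepsilon$, its final value also differs from $1$ by at least $\varepsilon$, and (17) gives (3). This completes the proof of Theorem 1.3. ■

## 5. OPTIMIZATION OF THE COST

### 5.1. A Criterion for Failure

Put $v_t=H(X_t)/(Nr_t)$ and $T=\lfloor n/2\rfloor$. For a successful trajectory, let
$$I=\{\tau-T,\dots,\tau-1\},\qquad S=\sum_{t\in I}v_t .$$
The level is at least $n/2$ throughout $I$.

**PROPOSITION 5.1:** *Let $\alpha>1$. For any sequence of schemes, if $S\to\infty$ in $\mathbb P^*$-probability, then $W\to0$ in probability.*

**PROOF:** Let $Z_t$ and $A_t$ be the sums of $v_t$ and of $v_t^2$ over the particles alive at time $t$ with $\ell_t\ge1$. Let $J_{t+1}$ be the part of $Z_{t+1}$ that comes from particles at level $0$ at time $t$. By (8) and (5),
$$\sum_t\mathbb EJ_{t+1}\le\sum_yg(0,y)\,QH(0,y)\le K\sum_y\sigma^y\le K.$$

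Take a particle with $\ell_t\ge1$ and $v_t=v$, and let $\zeta$ be the contribution of its copies to $Z_{t+1}$. The ratio $\xi=H(X_{t+1})/H(X_t)$ has conditional mean $1$. By (7), it is at most $1-c$ with probability at least $c$. Hence $\mathbb E\zeta\le v$, and Jensen's inequality for the number of copies gives
$$\mathbb Ee^{-\zeta}\ge\mathbb Ee^{-v\xi}=e^{-v}\Big(1+\mathbb E\big[e^{v(1-\xi)}-1-v(1-\xi)\big]\Big)\ge e^{-v}(1+cv^2).$$
The particles move independently, so
$$\mathbb Ee^{-Z_{t+1}}\ge\mathbb E\big[e^{-Z_t}(1+cA_t)\big]-\mathbb EJ_{t+1}.$$
Summing over $t$, with $Z_0=0$, yields $\sum_t\mathbb E(e^{-Z_t}A_t)\le K$.

Let $\kappa$ be the first time at which $Z_t>B$. Since $Z_t-\sum_{s\le t}J_s$ is a supermartingale,

$$\mathbb P(\kappa<\infty)\le K/B,\qquad \mathbb E\sum_{t<\kappa}A_t\le Ke^B.\tag{19}$$

Given the system at time $t$, consider the descendants of a particle that succeed without visiting level $0$. By Lemma 2.2, their mean contribution to $W$ is at most $Kv_t$. Therefore
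$$\mathbb E\Big[\mathbf 1_{\kappa=\infty}\sum_{\rm successful}\frac{\rm score}P\,S\Big]\le K\,\mathbb E\sum_{t<\kappa}A_t\le Ke^B.$$
Split $W$ according to whether $S\le s$ or $S>s$, and use (8) for the first part. We obtain
$$\mathbb P(W>\varepsilon)\le\frac KB+\frac1\varepsilon\Big[\mathbb P^*(S\le s)+\frac{Ke^B}s\Big].$$
Let $n$, then $s$, then $B$ tend to infinity. ■

### 5.2. Proof of Theorem 1.1 for $\alpha>1$

The critical scheme succeeds by (3) and Lemma 2.4.

Now take any schemes with $C/(n\nu(n))\to0$. Choose $a=a(n)$ such that $C/(na)\to0$ and $a/\nu(n)\to0$. Put
$$F(y)=\min(V(y)/a,1),\qquad \Sigma=T\psi(1/a).$$
Then $\Sigma\to\infty$.

When $\bar Y$ is stationary, $\sum_{t=1}^TF(\bar Y_t)$ has mean $\Sigma$. By Lemma 2.1 and $F^2\le F$, its variance is at most $K\Sigma$. Section 2.3 and Chebyshev's inequality give

$$\mathbb P^*\Big(\sum_{t\in I}F(Y_t)<\Sigma/2\Big)\le K/\Sigma.\tag{20}$$

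Call the time $t$ *crowded* if $Nr_t\,\rho_0^{\ell_t}w^{-Y_t}>a$. At every other time, $v_t\ge F(Y_t)$. We show that the budget allows few crowded times. By the Markov property and Lemma 2.2,

$$\mathbb E^*\sum_{t\in I\text{ crowded}}F(Y_t)\le K\,\mathbb E\sum_{t<\tau}H(X_t)F(Y_t)\,\mathbf 1\{t\text{ crowded},\ \ell_t\ge n/2\}.\tag{21}$$

For a roulette scheme, $t$ is crowded when $a_{\ell_t}>a$. By (9), at most $KC/a$ levels have this property. By (5), the right side of (21) is at most $K\psi(1/a)C/a$.

For an entrance scheme, a time with $(\ell_t,M_t)=(\ell,m)$ is crowded when $\rho_0^{m-\ell}<a_m/a$. The functions $H$ and $F$ depend on $y$ only through its upstream coordinates. By (10) and (9), the right side of (21) is at most
$$K\psi(1/a)\sum_{m<n}\sum_{\ell\le m}\rho_0^{m-\ell}\,\mathbf 1\{\rho_0^{m-\ell}<a_m/a\}+Kn^2\rho_0^{n/2}\le K\psi(1/a)\frac Ca+o(1).$$

In both cases (21) is $o(\Sigma)$. Together with (20), this gives $\mathbb P^*(S\ge\Sigma/4)\to1$, and Proposition 5.1 applies. ■

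### 5.3. Proof of Theorem 1.1 for $\alpha\le1$

Let $D=(\tilde p_{ij})_{i,j\ge1}$ and $\Gamma=(I-D)^{-1}$, where $I$ now denotes the identity matrix. Consider the row vector $\Lambda_t=\bar Y_t\Gamma$. It has bounded increments and satisfies $\Lambda_t=\bar Y_t+\Lambda_tD$. The traffic equations give

$$\mathbb E\big(\Lambda_{t+1}(j)-\Lambda_t(j)\mid\bar Y_t\big)=\mu_j\big(\sigma_j-\mathbf 1\{\bar Y_t(j)>0\}\big).\tag{22}$$

**Lower bounds.** If $\alpha<1$, some $\sigma_j$ exceeds $1$. By (22), $\Lambda_n(j)\ge cn$ with probability tending to $1$.

If $\alpha=1$, some $\sigma_j$ equals $1$, and $\Lambda(j)$ is a nonnegative submartingale. At each step it stays put with probability at least $1/2$, and it increases by a fixed amount with probability at least $c$. Thus $\Lambda_t(j)^2-ct$ is a submartingale. Optional stopping gives
$$\mathbb P\Big(\max_{t\le n}\Lambda_t(j)\le L\Big)\le K(L+1)^2/n .$$

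In $\bar Y$, the stations outside $U$ receive customers only from outside and from one another, and they start in equilibrium. With probability tending to $1$, they stay below $K\ln n$ up to time $n$. A much larger value of $\Lambda(j)$ must therefore come from an upstream station. By (12) and (13),

$$\mathbb P^*\Big(\max_{i\in U}\max_{t<\tau}Y_t(i)<L\Big)\to0.\tag{23}$$

This holds for $L=\lfloor cn\rfloor$ with $c$ small if $\alpha<1$, and whenever $\ln n\ll L\ll\sqrt n$ if $\alpha=1$.

If none of the events $E_{i,L}$ occurs, only trajectories counted in (23) contribute to $W$. By (8) and (11),
$$\mathbb P(W>\varepsilon)\le KC(n+L)\max_{i\ge1}(\rho_iw_i)^L+o(1)/\varepsilon .$$
For $\alpha<1$, this tends to $0$ when $C\le e^{c_1n}$ with $c_1$ small. For $\alpha=1$ and $\ln C=o(\sqrt n)$, choose $L$ with $\ln(nC)\ll L\ll\sqrt n$.

**Upper bound for $\alpha<1$.** Use the martingale of Section 4.2, with $u\le1$ and weights at most $1/N$. By (8) and (5), $\operatorname{var}W\le\mathbb E\sum\Delta^2\le K/(NP^2)$. This tends to $0$ if $C\ge e^{c_2n}$ with $c_2$ large.

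**Upper bound for $\alpha=1$.** We first bound $\bar Y$ by the argument of Harrison and Reiman [9]. Let $\Lambda^*(j)=\max_{t\le T'}\Lambda_t(j)$, and let $\xi_t(j)$ be the martingale part of $\Lambda_t(j)$. By (22), the drift of $\Lambda(j)$ is nonpositive while station $j$ is busy. When it is empty, $\Lambda_t(j)\le(\Lambda^*D)(j)$. Looking back to the last time it was empty, or to time $0$, we find
$$\Lambda^*\le\Lambda^*D+\eta,\qquad \eta(j)=\Lambda_0(j)+1+2\max_{t\le T'}|\xi_t(j)|.$$
Hence $\Lambda^*\le\eta\Gamma$, and Doob's inequality gives $\mathbb E\max_{t\le T'}|\bar Y_t|\le K\sqrt{T'}$.

The chain $\tilde X$ avoids $o$ up to time $T'$ with probability at most $\pi(\ell=n)^{-1/2}e^{-\gamma T'}$. Take $T'$ equal to a large multiple of $n$. By (12) and (13),

$$\mathbb P^*\Big(\max_{t\le\tau}|Y_t|>L\Big)\le K\sqrt n/L+o(1).\tag{24}$$

Now suppose that $(\ln C)/\sqrt n\to\infty$, and choose $L$ with $\sqrt n\ll L\ll\ln N$. Let $W'$ be the part of $W$ due to trajectories on which $|Y_t|\le L$ throughout. By (8) and (24), $\mathbb E(W-W')\to0$.

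Let $u'$ be the probability of success under this restriction. The argument for (14) applies to $u'$, with the sum restricted to $|Y_t|\le L$. With (6), it gives $u'(x)\le K^L\rho_0^{n-\ell}$. The martingale of Section 4.2, built with $u'$, then yields
$$\operatorname{var}W'\le\frac{K^L}N\sum_xg(x)\rho_0^{-\ell}\le\frac{nK^{L+1}}N\longrightarrow0 .$$
Hence $W\to1$ in probability. ■

## 6. CONCLUSION

For the schemes covered by (A), the critical branching rule of [11] remains optimal: up to a constant factor when $\alpha>1$, and up to a constant in the exponent otherwise. The quadratic cost, however, holds only when $\alpha>2$. For $1<\alpha<2$, the choice between the variance and the Laplace transform makes the difference between an exponential budget and a polynomial one.

The results have three limits. They concern a single buffer and do not identify the constants. The lower bounds do not cover interacting algorithms such as fixed effort. Finally, for entrance schemes in networks where customers can return to the monitored station, only the upper bounds are proved. In that case the state at a first entrance need not have the product-form tail, and the exponent may be smaller.
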